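\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Xs}{X^\star}
\newcommand{\Mr}{\mathcal{M}_r}
\newcommand{\Hr}{\mathcal{H}_r}
\newcommand{\ko}{\kappa_{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Local Convergence Rate of Stochastic Iterative Hard Thresholding for Low-Tucker-Rank Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic tensor iterative hard thresholding (StoTIHT) recovers a tensor of low Tucker rank by reading one independently sampled batch of $b$ linear measurements per step. We ask how fast it can converge when the measurements, the batches, the sampling probabilities and the constant stepsize are all chosen freely. Consider real $n\times\cdots\times n$ tensors of fixed order $d$ and rank $(r,\dots,r)$, which have $K=r^d+dr(n-r)$ parameters. Let $\ko$ be the best local mean-square rate that holds for all of them. If $r\to\infty$, $r=o(n)$ and $b=o(n^d)$, we prove that $\ko^2=(1+o(1))K/(K+b)$, the rate of Gaussian batches. At fixed rank, Gaussian batches can be beaten. For $d\ge3$ and $n\ll b\ll n^2$ we prove that $\ko^2=(\theta+o(1))K/b$, where $\theta=1-1/d$ if $r=1$ and $\theta=1-1/(d^2r)$ if $r$ is even. For odd $r\ge3$ we determine the constant to within $(d-1)/(dr)^2$. We also show that, for small isometry constants, the batch size in the original analysis of StoTIHT is the smallest that its restricted isometry hypothesis allows, up to a factor depending on $d$ and the trivial cap $n^d$.
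\end{abstract}

\section{Introduction}

A tensor of low Tucker rank has far fewer parameters than entries, so it can be recovered from few linear measurements. Iterative hard thresholding (IHT)~\cite{BD} is among the simplest methods for this task. The authors of~\cite{RSS} carried it over to tensors and proved a tensor restricted isometry property (TRIP) for subgaussian measurements. A stochastic version of IHT was introduced in~\cite{NNW}. Grotheer, Li, Ma, Needell and Qin~\cite{GLMNQ} combined the two into the StoTIHT algorithm. They stated a linear convergence bound under a TRIP imposed on each batch, and observed in experiments that batching reduces the number of epochs. The algorithm remains a baseline for newer stochastic methods~\cite{Li}.

It is natural to ask how small the contraction coefficient in such a bound can be, and whether measurements other than Gaussian ones can make it smaller. The lower bounds known to us do not answer this. For randomized linear solvers in $K$ unknowns, a rank count shows that the squared rate is at least $1-b/K$~\cite{GR}. This says nothing when $b\ge K$, which is the regime of~\cite{GLMNQ}. Rates for mini-batch least squares~\cite{MBB,Mor} and local rates for projected gradient descent~\cite{VR} concern given data or a given data distribution. The hardness evidence in~\cite{LZ} concerns the number of Gaussian samples.

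In this work we optimize the local rate over all real measurement operators. The obstruction is that one operator has to serve every target. We show that Gaussian batches are asymptotically optimal when the rank grows, provided that $r=o(n)$ and $b=o(n^d)$. For fixed rank, $d\ge3$ and $n\ll b\ll n^2$, we construct batches that improve on Gaussian ones by a constant factor. We prove that this factor is the best possible when the rank is one or even. Finally, we bound from below the batch size of any operator that satisfies the TRIP of~\cite{GLMNQ}.

Several ingredients are borrowed. Linearization at the solution is standard~\cite{VR}, and our key lemma is a conditional form of Welch's argument~\cite{Welch}. The inequality~\eqref{eq:ac} is a trace analogue of a bound on Tropp's matrix alignment parameter~\cite{Tropp}. Sums of partial traces over subsets of modes are familiar from quantum weight enumerators~\cite{Rains}. Our rank-one construction has the shape of a tensor-train random projection~\cite{RR}, with cores made from Hurwitz--Radon matrices~\cite{Shapiro}. Complex numbers were used to reduce the variance of tensor sketches in~\cite{WOF}, and Clifford algebras to reduce that of permanent estimators in~\cite{CRS}.

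Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:prob} defines the optimal rate. Section~\ref{sec:batch} describes the new batches. The theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:ex} gives examples that mark their scope, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

Let $d,n\ge2$, $1\le r\le n$ and $N=n^d$. We identify $(\R^n)^{\otimes d}$ with $\R^N$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the Euclidean or operator norm, and $P_V$ for the orthogonal projection onto $V$. Positive constants $c_d,C_d,C_{d,r}$ depend only on their subscripts and may change from line to line.

Let $\Mr$ be the set of tensors $X$ whose unfoldings $X^{\{k\}}\in\R^{n\times n^{d-1}}$ all have rank $r$. It is a smooth manifold of dimension
\[
K=r^d+dr(n-r).
\]
For $\Xs\in\Mr$, let $U_k$ and $W_k$ be the column space and row space of the $k$-th unfolding. The tangent space at $\Xs$ is the orthogonal sum~\cite{KL}
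\begin{equation}\label{eq:T}
T=T_0\oplus T_1\oplus\cdots\oplus T_d,\qquad T_0=U_1\otimes\cdots\otimes U_d,\qquad T_k=\{D: D^{\{k\}}\in U_k^\perp\otimes W_k\}.
\end{equation}

Throughout, $\Hr$ is a truncation to Tucker rank at most $(r,\dots,r)$ such that
\begin{equation}\label{eq:H}
\Hr(\Xs+D)=\Xs+P_TD+o(\|D\|_F)\qquad\text{at every }\Xs\in\Mr .
\end{equation}
The best approximation has this property, as does the nearest-point map of any smooth submanifold~\cite{AM}. So does the truncated higher-order singular value decomposition $Y\mapsto Y\times_1P_1(Y)\cdots\times_dP_d(Y)$, where $P_k(Y)$ projects onto the $r$ leading left singular vectors of $Y^{\{k\}}$. Indeed, $P_k$ is smooth near $\Xs$, and its derivative in the direction $D$ satisfies $\dot P_k(\Xs)^{\{k\}}=P_{U_k^\perp}D^{\{k\}}P_{W_k}$. The product rule then gives the projections onto the $d+1$ summands in~\eqref{eq:T}.

For an operator $B$ on $\R^N$ and a set of modes $J\subseteq[d]$, we write $\tr_JB$ and $B^{\top_J}$ for the partial trace and the partial transpose. On a Kronecker product of $d$ matrices, they take the trace or the transpose of the factors indexed by $J$. They extend by linearity.

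\section{Problem Formulation}\label{sec:prob}

Suppose that the noiseless measurements of $\Xs\in\Mr$ are divided into $M$ batches $y_i=A_i\Xs$ with $A_i\in\R^{b\times N}$. At step $t$, StoTIHT draws an index $i_t$ from a distribution $p$, independently of the past, and sets
\begin{equation}\label{eq:alg}
X^{t+1}=\Hr\big(X^t-B_{i_t}(X^t-\Xs)\big),\qquad B_i=\frac{\mu}{Mp(i)\,b}A_i^\top A_i ,
\end{equation}
where $\mu>0$ is the stepsize. Only the law of $B_{i_t}$ matters. We therefore call any finitely supported distribution on positive semidefinite $N\times N$ matrices of rank at most $b$ a \emph{design}. Every design arises from some choice of $A_i$, $p$ and $\mu$.

The \emph{local rate} of a design at $\Xs$ is
\begin{equation}\label{eq:rate}
\kappa(\Xs)=\lim_{t\to\infty}\left(\limsup_{\Mr\ni X^0\to\Xs}\frac{\E\|X^t-\Xs\|_F^2}{\|X^0-\Xs\|_F^2}\right)^{1/(2t)} .
\end{equation}
A guarantee $\E\|X^t-\Xs\|_F^2\le C\lambda^{2t}\|X^0-\Xs\|_F^2$ near $\Xs$ forces $\lambda\ge\kappa(\Xs)$, however large $C$ is and however small the neighborhood is. For one known target, the choice $B=P_T$ gives rate zero with $b=K$. The quantity of interest is therefore
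\[
\ko=\inf_{\text{designs}}\ \sup_{\Xs\in\Mr}\kappa(\Xs).
\]
The number $M$ of batches is unrestricted. A run of $t$ steps reads only $tb$ measurements.

The bound in~\cite{GLMNQ} is stated for the first moment and has no prefactor. In the noiseless case its first step has the form\footnote{It is this form that we study. The particular coefficient printed in~\cite[Theorem 5.1]{GLMNQ} is at least $\sqrt2$ for isometry constants in $[0,1]$. In the notation used there, $\alpha\ge2$ and $0\le\rho^-\le1$, so $(2-\mu\alpha)\mu\rho^-\le1/2$.}
\begin{equation}\label{eq:onestep}
\E\|X^1-\Xs\|_F\le\kappa_0\|X^0-\Xs\|_F .
\end{equation}
We will bound $\kappa_0$ from below as well.

\section{The Proposed Batches}\label{sec:batch}

A Gaussian batch distorts all inner products between tangent vectors by about the same amount. The batches below remove most of this distortion for pairs that differ only in one factor.

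Fix an integer $q\ge4$ and put $\ell=\lceil n/q\rceil$. Let $s$ be a multiple of $2^q$, and let $b=\ell s$. Choose real symmetric $s\times s$ matrices $\Gamma_1,\dots,\Gamma_q$ with
\[
\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I .
\]
For example, take $\Gamma_j=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)^{\otimes(j-1)}\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes I$. For $y\in\R^q$, the matrix $\Gamma(y)=\sum_jy_j\Gamma_j$ satisfies $\Gamma(y)^2=\|y\|^2I$.

Draw a uniformly random isometry $Q:\R^n\to\R^{q\ell}$, and split $Qx$ into blocks $y^1,\dots,y^\ell\in\R^q$. We call the random linear map
\begin{equation}\label{eq:layer}
x\mapsto\Lambda(x)=\sqrt\ell\,\operatorname{diag}\big(\Gamma(y^1),\dots,\Gamma(y^\ell)\big)\in\R^{b\times b}
\end{equation}
a \emph{layer}. Algorithm~\ref{alg:batch} defines a batch $A\in\R^{b\times N}$ by its values on product tensors.

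\begin{algorithm}[ht]
\caption{Drawing one batch}\label{alg:batch}
\begin{algorithmic}[1]
\If{$r=1$}
\State Draw independent layers $\Lambda_1,\dots,\Lambda_d$ and Haar orthogonal $b\times b$ matrices $R_1,\dots,R_d$.
\State Set $A(x_1\otimes\cdots\otimes x_d)=\Lambda_d(x_d)R_d\cdots\Lambda_1(x_1)R_1e_1$.
\Else
\State Draw independently a uniform mode $k\in[d]$, a layer $\Lambda$, and $G\in\R^{b\times n^{d-1}}$ with i.i.d.\ $\mathcal N(0,1/b)$ entries.
\State Set $A(x_1\otimes\cdots\otimes x_d)=\Lambda(x_k)\,G\,\big(\bigotimes_{j\ne k}x_j\big)$.
\EndIf
\State Use $B=A^\top A$ in~\eqref{eq:alg}.
\end{algorithmic}
\end{algorithm}

This law is not finitely supported. However, Lemma~\ref{lem:rate} shows that the local rates of a design depend only on $\E B$ and $\E\,B\otimes B$. By Carath\'eodory's theorem, a mixture of finitely many realizations has the same two moments. By the rate of a random batch we mean the rate of such a design. The same convention applies to Gaussian batches.

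\section{Optimal Linear Convergence for StoTIHT}\label{sec:main}

We first recall the hypothesis used in~\cite{GLMNQ}. It asks for a lower bound on the whole operator, but only an upper bound on each batch.

\begin{Definition}[TRIP~\cite{GLMNQ}]\label{def:trip}
The batches $A_1,\dots,A_M$ satisfy the TRIP at rank $r'$ with constant $\delta$ if, for every $X$ of Tucker rank at most $(r',\dots,r')$,
\[
\frac1{Mb}\sum_{i=1}^M\|A_iX\|^2\ge(1-\delta)\|X\|_F^2
\qquad\text{and}\qquad
\max_i\frac1b\|A_iX\|^2\le(1+\delta)\|X\|_F^2 .
\]
\end{Definition}

Our first two theorems assume no TRIP and place no restriction on the stepsize.

\begin{Theorem}\label{thm:general}
Gaussian batches with the best stepsize have $\kappa(\Xs)^2=(K+1)/(K+1+b)$ at every $\Xs\in\Mr$. In the other direction, the following hold.
\begin{enumerate}
\item[(i)] Suppose that $r\ge2$ and $b\le N/2$, or that $r=1$ and $b\le n^2/2$. Then
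\[
\ko^2\ge c_d\,\frac{K}{K+b}.
\]
The same lower bound holds for $\kappa_0^2$ if a design satisfies~\eqref{eq:onestep} for all $\Xs\in\Mr$ and all $X^0\in\Mr$ sufficiently near $\Xs$.
\item[(ii)] Suppose that $d$ is fixed, $r\to\infty$, $r=o(n)$ and $b=o(N)$. Then
\[
\ko^2=(1+o(1))\,\frac{K}{K+b}.
\]
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{thm:sharp}
Fix $d\ge3$ and $r\ge1$. Let $n\to\infty$ with $b/n\to\infty$ and $b/n^2\to0$. Then
\[
\frac bK\,\ko^2\ \longrightarrow\
\begin{cases}
1-\dfrac1d&\text{if }r=1,\\[2ex]
1-\dfrac1{d^2r}&\text{if $r$ is even.}
\end{cases}
\]
If $r\ge3$ is odd, then
\[
1-\frac1{d^2r}-\frac{d-1}{d^2r^2}-o(1)\ \le\ \frac bK\,\ko^2\ \le\ 1-\frac1{d^2r}+o(1).
\]
All the upper bounds come from Algorithm~\ref{alg:batch}.
\end{Theorem}

\begin{Theorem}\label{thm:trip}
Suppose that batches of size $b$ satisfy the TRIP at rank $2r$ with $0<\delta\le1/8$. Then
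\[
b\ge\min\left\{\frac{\max\{r^d,nr\}}{1024\,\delta^2},\ \frac N{64}\right\}.
\]
\end{Theorem}

At rate $\kappa$, reducing the error by a factor $e$ costs $b/\log(1/\kappa)$ measurement reads. In the regime of Theorem~\ref{thm:general}(ii), this cost is at least $(2-o(1))K$ for every design, and Gaussian batches with $b=o(K)$ attain it. This caps the gain per epoch that batching can bring. Theorem~\ref{thm:sharp} should be compared with the Gaussian value $b\kappa^2/K\to1$. We do not claim that the batches of Algorithm~\ref{alg:batch} satisfy the TRIP. Finally, \cite{GLMNQ} uses the TRIP at rank $3r$ and obtains it from Gaussian batches with $b$ of order $\delta^{-2}(r^d+dnr)$ for fixed $d$. By Theorem~\ref{thm:trip}, no operator needs less, up to a factor depending on $d$, unless $b$ is already of order $N$.

The proofs start from a formula for the local rate.

\begin{Lemma}\label{lem:rate}
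Let $C_i=I-B_i$ and $L_i=P_TC_iP_T$. For symmetric operators $S$ on $T$, put $\Phi(S)=\sum_ip(i)L_iSL_i$. The limit~\eqref{eq:rate} exists, and $\kappa(\Xs)^2$ is the spectral radius of $\Phi$. In particular:
\begin{enumerate}
\item[(a)] $\kappa(\Xs)^2\|S\|_F^2\ge\sum_ip(i)\tr(SC_iSC_i)$ for every symmetric $S$ with range in $T$.
\item[(b)] $\kappa(\Xs)^2\le\lambda$ if $\Phi(S)\preceq\lambda S$ for some $S$ that is positive definite on $T$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix $t\ge1$. For each of the finitely many index sequences, \eqref{eq:H} gives
\[
X^t-\Xs=L_{i_{t-1}}\cdots L_{i_0}(X^0-\Xs)+o(\|X^0-\Xs\|_F).
\]
The limiting directions of $X^0-\Xs$ are the unit vectors of $T$. By independence, the limit superior in~\eqref{eq:rate} is $\|\Phi^t(P_T)\|$. Since $\Phi^t$ preserves the semidefinite order, this is the norm of $\Phi^t$ with respect to $\|\cdot\|$. Gelfand's formula proves the first claim. The map $\Phi$ is self-adjoint for the Frobenius inner product, so (a) is the bound by a Rayleigh quotient. For (b), iterate to get $\Phi^t(S)\preceq\lambda^tS$.
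\end{proof}

We next choose a random target together with a test operator $S$. Let $u_{ka}$, for $k\in[d]$ and $a\in[r]$, be independent uniform unit vectors in $\R^n$, and put
\begin{equation}\label{eq:target}
\Xs=\sum_{a=1}^ru_{1a}\otimes\cdots\otimes u_{da}.
\end{equation}
Almost surely the factors in each mode are linearly independent, so $\Xs\in\Mr$.

Let $\Sigma$ consist of the $r^d$ words in $[r]^d$ and the $dr$ words that have one letter $*$ and all other letters equal to a common $a\in[r]$. For $\sigma\in\Sigma$, let $P_\sigma$ be the Kronecker product whose $k$-th factor is $I$ if $\sigma_k=*$, and $u_{k\sigma_k}u_{k\sigma_k}^\top$ otherwise. This is a projection of rank $\nu_\sigma\in\{1,n\}$. Its range lies in $T$: it lies in $T_0$ if $\sigma$ has no star, and otherwise it consists of derivatives of~\eqref{eq:target} with respect to one factor. Two words \emph{share} mode $k$ if $\sigma_k=\sigma'_k\ne*$. Let $h=h(\sigma,\sigma')$ be the number of modes that they do not share.

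The following is the key lemma.

\begin{Lemma}\label{lem:key}
Let $B\succeq0$ have rank at most $b$, and put $C=I-B$ and $\tau=\tr B/N$. For all $\sigma,\sigma'\in\Sigma$,
\begin{align}
\E\tr(P_\sigma P_{\sigma'})&=\nu_\sigma\nu_{\sigma'}n^{-h},\label{eq:key0}\\
\E\tr(P_\sigma CP_{\sigma'}C)&\ge\nu_\sigma\nu_{\sigma'}\Big[(1-\tau)^2n^{-h}+\tau^2\big(b^{-1}-n^{-h}\big)_+\Big].\label{eq:key}
\end{align}
\end{Lemma}

\begin{proof}
Condition on the vectors that the two words use in their shared modes. Let $V$ be the tensor product of these vectors with $\R^n$ in every other mode, so that $v=\dim V=n^h$. The remaining vectors in $P_\sigma$ are distinct from those in $P_{\sigma'}$. The two projections are thus conditionally independent, with conditional means $\nu_\sigma P_V/v$ and $\nu_{\sigma'}P_V/v$. This gives~\eqref{eq:key0}, and also
\[
\E\tr(P_\sigma CP_{\sigma'}C)=\nu_\sigma\nu_{\sigma'}v^{-2}\,\E\|P_VCP_V\|_F^2 .
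\]
Put $\tau_V=\tr(P_VB)/v$. The operator $P_VBP_V$ has rank at most $\min\{b,v\}$, so its squared Frobenius norm is at least $v^2\tau_V^2/\min\{b,v\}$. Hence
\[
\|P_VCP_V\|_F^2\ge v(1-\tau_V)^2+v^2\tau_V^2\big(b^{-1}-v^{-1}\big)_+ .
\]
Since $\E\tau_V=\tau$, Jensen's inequality yields~\eqref{eq:key}.
\end{proof}

Lemma~\ref{lem:key} will give the sharp constant for $r=1$ and for $r\to\infty$. For even $r$ we need harder targets, which are real parts of complex product tensors. Let $z_1,\dots,z_d$ be independent uniform unit vectors in $\mathbb C^n$. Let $F_k$ be the Kronecker product with factor $I$ in mode $k$ and $z_jz_j^*$ in each mode $j\ne k$. Let $\mathcal F$ be the family of the $2d$ projections $F_k$ and $\overline{F_k}$.

\begin{Lemma}\label{lem:complex}
Let $d\ge3$, and let $B,C,\tau$ be as in Lemma~\ref{lem:key}. Then
\[
\sum_{P,P'\in\mathcal F}\E\tr(PCP'C)\ge\Big(\frac n{n+1}\Big)^{d-1}\left[2dn(1-\tau)^2+\tau^2\Big((4d^2-2)\frac{n^2}b-C_d\Big)\right].
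\]
\end{Lemma}

This rests on an inequality for partial traces and partial transposes. For a real symmetric $B$, write
\[
a_J(B)=\|\tr_JB\|_F^2,\qquad m_J(B)=\ip{B}{B^{\top_J}} .
\]

\begin{Lemma}\label{lem:partial}
If $d\ge3$ and $B\succeq0$, then
\[
\sum_{|J|\le d-2}(d-|J|)^2\big(a_J(B)+m_J(B)\big)+\sum_{|J|=d-1}m_J(B)\ \ge\ (2d^2-1)\|B\|_F^2 .
\]
\end{Lemma}

\begin{proof}
We omit the argument $B$. Write $B=\sum_iv_iv_i^\top$, and reshape $v_i$ into a matrix $V_i$ whose rows are indexed by the modes in $J$. Then
\[
a_J=\Big\|\sum_iV_i^\top V_i\Big\|_F^2=\sum_{i,j}\|V_iV_j^\top\|_F^2,\qquad m_J=\sum_{i,j}\tr\big((V_iV_j^\top)^2\big).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ac}
|m_J|\le a_J,\qquad\text{and so}\qquad a_J+m_J\ge2(m_J)_+ .
\end{equation}
The average of all $2^d$ partial transpositions is an orthogonal projection on matrices. Hence $\sum_{J\subseteq[d]}m_J\ge0$. Since $B$ is symmetric, $m_J=m_{[d]\setminus J}$. Also $m_\emptyset=\|B\|_F^2$. For $d\ge3$ the sizes $1$ and $d-1$ are distinct, and we obtain
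\[
\sum_{|J|=d-1}m_J\ge-\|B\|_F^2-\frac12\sum_{2\le|J|\le d-2}m_J .
\]
In the sum to be bounded, $J=\emptyset$ contributes $2d^2\|B\|_F^2$. By~\eqref{eq:ac}, each $J$ with $1\le|J|\le d-2$ contributes at least $8(m_J)_+$, which absorbs the last sum above.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complex}]
For a uniform unit vector $z\in\mathbb C^n$ and real $n\times n$ matrices $Y,Y'$,
\[
\E\,(z^*Yz)\overline{(z^*Y'z)}=\frac{\ip Y{Y'}+\tr Y\tr Y'}{n(n+1)},\qquad
\E\,(z^*Y\bar z)\overline{(z^*Y'\bar z)}=\frac{\ip Y{Y'}+\ip Y{Y'^\top}}{n(n+1)} .
\]
We apply these identities in every mode outside $\{k,l\}$. If $k\ne l$, each of $z_k$ and $z_l$ occurs in only one of the two projections, and there we use $\E zz^*=I/n$. With $w=n^{2-2d}$, $\lambda=n/(n+1)$ and $j=d-|\{k,l\}|$, the result is
\[
\E\|F_kCF_l\|_F^2=w\lambda^j\!\!\sum_{J\subseteq[d]\setminus\{k,l\}}\!\!a_J(C),\qquad
\E\|F_kC\overline{F_l}\|_F^2=w\lambda^j\!\!\sum_{J\subseteq[d]\setminus\{k,l\}}\!\!m_J(C).
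\]
Both sides are nonnegative, so replacing $\lambda^j$ by $\lambda^{d-1}$ gives lower bounds. Conjugating both projections changes nothing, and a set $J$ avoids $(d-|J|)^2$ ordered pairs $(k,l)$. The sum in the lemma is therefore at least
\begin{equation}\label{eq:enum}
2w\lambda^{d-1}\sum_{|J|\le d-1}(d-|J|)^2\big(a_J(C)+m_J(C)\big).
\end{equation}
Expanding $C=I-B$ and using $1-2\tau\ge-\tau^2$, we get
\[
a_J(C)\ge a_J(B)-\tau^2Nn^{|J|},\qquad m_J(C)\ge m_J(B)-\tau^2N .
\]
Here $wNn^{|J|}\le1$ when $|J|\le d-2$. For the $d$ sets of size $d-1$, we bound $a_J(C)$ instead by $wa_J(C)\ge w(\tr C)^2/n=n(1-\tau)^2$. Now apply Lemma~\ref{lem:partial} to~\eqref{eq:enum}, and use $w\|B\|_F^2\ge w(\tr B)^2/b=\tau^2n^2/b$.
\end{proof}

The last lemma gives the moments of a layer.

\begin{Lemma}\label{lem:layer}
Every realization of~\eqref{eq:layer} satisfies $\tr(\Lambda(x)\Lambda(x'))=b\ip x{x'}$. Moreover, there are numbers $0\le\varepsilon\le2/q$ and $1-\varepsilon\le\alpha\le1$ such that, with $[ij]=\ip{x_i}{x_j}$,
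\begin{equation}\label{eq:four}
\frac1b\,\E\tr\big(\Lambda(x_1)\Lambda(x_2)\Lambda(x_3)\Lambda(x_4)\big)=\alpha\big([12][34]+[14][23]\big)-(\alpha-\varepsilon)[13][24].
\end{equation}
\end{Lemma}

\begin{proof}
The first claim follows from $\Gamma(y)^2=\|y\|^2I$ by polarization. Anticommutation and cyclicity of the trace give
\[
\tfrac1s\tr\big(\Gamma(y_1)\Gamma(y_2)\Gamma(y_3)\Gamma(y_4)\big)=\ip{y_1}{y_2}\ip{y_3}{y_4}-\ip{y_1}{y_3}\ip{y_2}{y_4}+\ip{y_1}{y_4}\ip{y_2}{y_3}.
\]
Put $n'=q\ell$, and let $\Pi$ be a uniformly random projection of rank $q$ on $\R^{n'}\supseteq\R^n$. By orthogonal invariance, there are scalars $\beta_1,\beta_2$ with
\[
\E\ip{x_1}{\Pi x_2}\ip{x_3}{\Pi x_4}=\beta_1[12][34]+\beta_2\big([13][24]+[14][23]\big).
\]
The identities $\tr\Pi=\tr\Pi^2=q$ give $q^2=\beta_1n'^2+2\beta_2n'$ and $q=\beta_1n'+\beta_2n'(n'+1)$. Summing over the blocks, we obtain~\eqref{eq:four} with
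\[
\varepsilon=2\ell^2\beta_2=\frac2q\cdot\frac{n'(n'-q)}{(n'-1)(n'+2)},\qquad\alpha=\ell^2\beta_1=1-\frac\varepsilon{n'} .\qedhere
\]
\end{proof}

With these lemmas in hand, we turn to the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For a Gaussian batch, $B=\tau G^\top G$, where $G\in\R^{b\times N}$ has i.i.d.\ $\mathcal N(0,1/b)$ entries. The second moment of a Wishart matrix gives
\[
\Phi(P_T)=\big((1-\tau)^2+\tau^2(K+1)/b\big)P_T .
\]
The scalar is $\kappa(\Xs)^2$, and its minimum over $\tau$ is $(K+1)/(K+1+b)$.

For the lower bounds, take the target~\eqref{eq:target} and $S=\sum_{\sigma\in\Sigma}P_\sigma$. Put
\[
Z=\sum_{\sigma,\sigma'}\nu_\sigma\nu_{\sigma'}n^{-h},\qquad
g=\frac1Z\sum_{\sigma,\sigma'}\nu_\sigma\nu_{\sigma'}\big(b^{-1}-n^{-h}\big)_+ .
\]
By Lemma~\ref{lem:key}, $\E\|S\|_F^2=Z$, and every batch satisfies
\begin{equation}\label{eq:master}
\E\tr(SC_iSC_i)\ge Z\min_\tau\big[(1-\tau)^2+g\tau^2\big]=\frac{Zg}{1+g}.
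\end{equation}
Averaging Lemma~\ref{lem:rate}(a) over the target gives
\begin{equation}\label{eq:g}
\ko^2\ge\frac g{1+g}.
\end{equation}

It remains to estimate $g$. Let $\bar K=\sum_\sigma\nu_\sigma=r^d+drn\ge K$ and $\beta=1+(r-1)/n\le2$. Separating the pairs with zero, one and two starred words, we find
\[
Z=r^d\beta^d+2dr^2\beta^{d-1}+\big[drn+d(d-1)r+d^2r(r-1)n^{2-d}\big].
\]
Thus $\bar K\le Z\le C_d\bar K$. If $r=o(n)$, then $Z$, $\bar K$ and $K$ are asymptotically equal.

Call $\nu_\sigma\nu_{\sigma'}$ the weight of a pair. If $r\ge2$, the pairs with $h=d$ have total weight at least
\[
r^d(r-1)^d+d^2r(r-1)n^2\ge2^{-d-1}\bar K^2 .
\]
If $r=1$, the pairs with $h=2$ have total weight $d(d-1)n^2$. In both cases of (i) these pairs satisfy $b^{-1}-n^{-h}\ge1/(2b)$, so $g\ge c_dK/b$. This proves the first claim of (i).

For (ii), draw two words independently with probabilities $\nu_\sigma/\bar K$. They share a given mode with probability at most $1/r$. Hence the pairs with $h=d$ have total weight at least $(1-d/r)\bar K^2$, and
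\[
g\ge\Big(1-\frac dr\Big)\Big(1-\frac bN\Big)\frac{\bar K^2}{Zb}=(1-o(1))\frac Kb .
\]
Together with~\eqref{eq:g} and the Gaussian rate, this proves (ii). It also gives the bound on measurement reads stated above, since $b/\log(1/\kappa)\ge2bg$ whenever $g/(1+g)\le\kappa^2<1$.

Finally, assume~\eqref{eq:onestep}. Letting $X^0\to\Xs$ gives $\sum_ip(i)\|L_iD\|_F\le\kappa_0\|D\|_F$ for all $D\in T$. For a standard Gaussian $D\in T$, we have $\E\|L_iD\|_F\ge\sqrt{2/\pi}\,\|L_i\|_F$ and $\E\|D\|_F\le\sqrt K$. Put $f_i=\tr(SC_iSC_i)=\|S^{1/2}L_iS^{1/2}\|_F^2$. Then, for every target,
\begin{equation}\label{eq:first}
\sum_ip(i)\sqrt{f_i}\le\|S\|\sum_ip(i)\|L_i\|_F\le\|S\|\,\kappa_0\sqrt{\pi K/2}.
\end{equation}
A polynomial $f$ of total degree $j$ in independent uniform unit vectors satisfies $\|f\|_{L^4}\le3^{j/2}\|f\|_{L^2}$, by hypercontractivity on the sphere~\cite{Beckner} and tensorization. Each $f_i$ is nonnegative and has degree at most $4d$. H\"older's inequality therefore gives $\E\sqrt{f_i}\ge c_d\sqrt{\E f_i}$.

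Next, $\|S\|\le(d+1)\prod_k\|Y_k\|^2$, where $Y_k$ has columns $u_{k1},\dots,u_{kr}$. Multiplying these columns by independent $\chi_n$ variables gives a standard Gaussian $n\times r$ matrix. Its squared norm has mean $O(n)$, so Jensen's inequality bounds $\E\|Y_k\|^2$ by an absolute constant. Thus $\E\|S\|\le C_d$. Averaging~\eqref{eq:first} and using~\eqref{eq:master} with $Z\ge K$, we get $\kappa_0^2\ge c_d\,g/(1+g)$. This completes (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Note that $K=drn+O(1)$.

\emph{The lower bound.} Let $\Xs$ be the sum of $\lfloor r/2\rfloor$ independent copies of $\operatorname{Re}(z_1\otimes\cdots\otimes z_d)$. If $r$ is odd, add one independent real term as in~\eqref{eq:target}. Over $\mathbb C$, this is a sum of $r$ product tensors whose factors in each mode are almost surely linearly independent. Hence $\Xs\in\Mr$.

To each complex term attach its family $\mathcal F$, and to the real term attach its $d$ projections of rank $n$. Let $S$ be the sum of these $dr$ projections. It is real and symmetric. Varying $z_k$ in the directions $x$ and $\mathrm ix$ shows that the real and imaginary parts of every tensor in the range of $F_k$ lie in $T$. So the range of $S$ lies in $T$.

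Consider two distinct projections $P,P'$ among the $dr$. If their identity factors are in different modes, then $\tr(PP')\le1$. If they are in the same mode, then $\E\tr(PP')\le n(2/(n+1))^{d-1}\le2$. Therefore
\[
\E\|S\|_F^2=drn+O(1).
\]

Now fix a batch $B$, with $C$ and $\tau$ as before, and expand $\E\tr(SCSC)$ into $d^2r^2$ ordered pairs.
\begin{itemize}
\item Two projections from different terms are independent, and each has mean $n^{1-d}I$. They contribute $n^{2-2d}\|C\|_F^2\ge\tau^2(n^2/b-1)$.
\item The $4d^2$ pairs within a complex term are bounded by Lemma~\ref{lem:complex}.
\item By~\eqref{eq:key}, the $d^2$ pairs within the real term contribute at least $dn(1-\tau)^2+(d^2-d)\tau^2(n^2/b-1)$.
\end{itemize}
Put $\Delta=r$ if $r$ is even, and $\Delta=r-1+d$ if $r$ is odd. Since $b=o(n^2)$, we obtain, uniformly in $B$,
\[
\E\tr(SCSC)\ge(1-o(1))\Big[drn(1-\tau)^2+\tau^2(d^2r^2-\Delta)\frac{n^2}b\Big].
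\]
Minimize over $\tau$, and average Lemma~\ref{lem:rate}(a) over the target. With $\theta=1-\Delta/(dr)^2$, this gives
\[
\ko^2\ge(1-o(1))\frac{\theta K}{b+\theta K}.
\]
As $b/K\to\infty$, all three lower bounds follow.

For the upper bounds we fix $q$, let $n\to\infty$, and then let $q\to\infty$. Rounding $b$ down to a multiple of $2^q\ell$ changes it by a factor $1-o(1)$, so we may assume that $b=\ell s$. Note that $\varepsilon\le1/2\le\alpha$, because $q\ge4$.

\emph{The upper bound for $r\ge2$.} Condition on the mode $k$. Let $D,D'$ be unit tensors, which we identify with their $k$-th unfoldings, and denote their rows by $D_i,D'_j$. With $\Lambda_i=\Lambda(e_i)$,
\[
\ip{D'}{BD}=\sum_{i,j}(GD'_j)^\top\Lambda_j\Lambda_i(GD_i).
\]
By Lemma~\ref{lem:layer}, the mean over $G$ is $\ip{D'}D$ for every realization of $\Lambda$. By Wick's formula, the variance over $G$ is
\[
\frac1{b^2}\sum_{i,j,i',j'}\Big[\ip{D'_j}{D'_{j'}}\ip{D_i}{D_{i'}}\tr(\Lambda_j\Lambda_i\Lambda_{i'}\Lambda_{j'})+\ip{D'_j}{D_{i'}}\ip{D_i}{D'_{j'}}\tr(\Lambda_j\Lambda_i\Lambda_{j'}\Lambda_{i'})\Big].
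\]
Insert~\eqref{eq:four} and write $Y=DD'^\top$. We get
\begin{equation}\label{eq:var}
b\,\E\ip{D'}{CD}^2=\alpha\big(1+\ip D{D'}^2+\tr(Y^2)\big)+\varepsilon\tr(DD^\top D'D'^\top)-(\alpha-\varepsilon)\|Y\|_F^2 .
\end{equation}
In particular, this is at most $4$.

Fix any $\Xs\in\Mr$ and a unit $D\in T$. We sum~\eqref{eq:var} over an orthonormal basis $\{D'\}$ of $T$ adapted to~\eqref{eq:T}. In $T_l$ we use the tensors $x'\otimes w'$, where $x'$ and $w'$ run through orthonormal bases of $U_l^\perp$ and $W_l$.
\begin{itemize}
\item For $l=k$, we have $Y=(Dw')x'^\top$. Hence $\tr(Y^2)=\ip D{D'}^2$, and
\[
\sum_{x',w'}\|Y\|_F^2=(n-r)\sum_{w'}\|Dw'\|^2\ge(n-r)\|P_{T_k}D\|_F^2 .
\]
\item For $l\notin\{0,k\}$, we have $\tr(Y^2)\le\|Y\|_F^2\le\|D\times_lx'^\top\|_F^2$. This sums to at most $r$.
\item The space $T_0$ contributes only $r^d$ terms.
\end{itemize}
Since $\alpha-\varepsilon\ge1-2\varepsilon$, it follows that
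\[
b\,\E\|P_TCD\|_F^2\le K-n\|P_{T_k}D\|_F^2+C_{d,r}(\varepsilon n+1).
\]
Now average over $k$, and take $S=P_T+P_{T_0}$. By~\eqref{eq:var}, $b\,\E\|P_{T_0}CD\|_F^2\le4r^d$. For large $n$ we have $n/d\le K-n/d$, and therefore
\begin{align*}
b\ip D{\Phi(S)D}&\le K-\frac nd+\frac nd\|P_{T_0}D\|_F^2+C_{d,r}(\varepsilon n+1)\\
&\le\Big(K-\frac nd+C_{d,r}(\varepsilon n+1)\Big)\ip D{SD}.
\end{align*}
Lemma~\ref{lem:rate}(b) gives, uniformly in $\Xs$,
\[
\frac bK\,\kappa(\Xs)^2\le1-\frac1{d^2r}+\frac{C_{d,r}}q+o(1).
\]

\emph{The upper bound for $r=1$.} Let $\Xs$ be a nonzero multiple of $u_1\otimes\cdots\otimes u_d$, with unit factors. Extend each $u_k$ to an orthonormal basis of $\R^n$. An orthonormal basis of $T$ consists of $u_1\otimes\cdots\otimes u_d$ and the tensors obtained by replacing one $u_k$ with another basis vector. Reflecting such a vector in its mode preserves the law of $B$, negates one basis tensor, and fixes all the others. So $\Phi(P_T)$ is diagonal in this basis, with entries $\sum_{D'}\E\ip{D'}{CD}^2$.

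Let $D=\bigotimes_kx_k$ and $D'=\bigotimes_kx'_k$ be basis tensors. In each mode their factors are equal or orthogonal. Put $v_0=e_1$ and $v_k=\Lambda_k(x_k)R_kv_{k-1}$, and define $v'_k$ in the same way from $D'$. Then
\[
\ip{v_k}{v'_k}=\ip{x_k}{x'_k}\ip{v_{k-1}}{v'_{k-1}}+\xi_k,\qquad
\xi_k=\ip{R_kv_{k-1}}{H_kR_kv'_{k-1}},
\]
where $H_k=\Lambda_k(x_k)\Lambda_k(x'_k)-\ip{x_k}{x'_k}I$ has trace zero. Thus the $\xi_k$ are martingale differences, and
\begin{equation}\label{eq:mart}
\E\ip{D'}{CD}^2=\sum_{k=1}^d\E\xi_k^2\prod_{j>k}\ip{x_j}{x'_j}^2 .
\end{equation}

For a traceless $H$ and a uniform orthonormal pair $f,f'$ in $\R^b$,
\[
\E\ip f{Hf}^2=\frac{\|H\|_F^2+\tr(H^2)}{b(b+2)},\qquad
\E\ip f{Hf'}^2\le\frac{\|H\|_F^2}{b(b-1)},\qquad
\E\ip f{Hf}\ip f{Hf'}=0 .
\]
If $x_k=x'_k$, then $H_k$ is symmetric, and~\eqref{eq:four} gives $\E\|H_k\|_F^2=(\alpha+\varepsilon-1)b\le\varepsilon b$. If $x_k\perp x'_k$, it gives $\E\|H_k\|_F^2=\alpha b$ and $\E[\|H_k\|_F^2+\tr(H_k^2)]=\varepsilon b$. Splitting $v'_{k-1}$ into its parts along and orthogonal to $v_{k-1}$, we obtain
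\[
\E\xi_k^2\le\frac{\E\big[\|v_{k-1}\|^2\|v'_{k-1}\|^2\big]}{b-1}\times
\begin{cases}
2\varepsilon&\text{if $x_k=x'_k$, or if $x_j=x'_j$ for all $j<k$},\\
1&\text{otherwise.}
\end{cases}
\]
The case $D'=D$ shows that $\E\|v_k\|^4\le(1+1/(b-1))^k$. Hence the expectation in the numerator is at most $1+o(1)$.

If $D$ and $D'$ differ in at most one mode, \eqref{eq:mart} is therefore at most $(1+o(1))\,2d\varepsilon/b$. If they differ in two modes, it is at most $(1+o(1))(1+2d\varepsilon)/b$. For a given $D$, at most $(d-1)n$ basis tensors $D'$ are of the second kind. Lemma~\ref{lem:rate}(b) with $S=P_T$ gives
\[
\frac bK\,\kappa(\Xs)^2\le1-\frac1d+\frac{4d}q+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trip}]
Sum the lower TRIP bound over the standard basis tensors. It follows that for some $i$ the matrix $B=A_i^\top A_i/(b(1+\delta))$ has trace at least $(1-2\delta)N$. Then $C=I-B$ satisfies $\tr C\le2\delta N$. By the upper TRIP bound, $\ip X{CX}\ge0$ whenever $X$ has rank at most $2r$ in every mode.

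Let $\nu=\max\{r^d,nr\}$. There is a subspace of dimension $\nu$ whose elements have rank at most $r$ in every mode, namely $(\R^r)^{\otimes d}$ or $\R^n\otimes\operatorname{span}\{e_a^{\otimes(d-1)}:a\le r\}$. Let $V$ be its image under independent Haar orthogonal maps in the $d$ modes. Then $\E P_V=(\nu/N)I$. The compression of $C$ to $V$ is positive semidefinite, and its trace has mean at most $2\delta\nu$.

Let $V_0\subseteq V$ be spanned by the eigenvectors of this compression with eigenvalue at most $4\delta$. Then $\E\dim V_0\ge\nu/2$. Consequently $\Pi=\E P_{V_0}$ satisfies
\[
0\preceq\Pi\preceq\frac\nu NI,\qquad\tr(\Pi B)\ge(1-4\delta)\frac\nu2\ge\frac\nu4 .
\]
Take an independent copy $V_0'\subseteq V'$. Every element of $V+V'$ has rank at most $2r$ in every mode, so $C$ is positive semidefinite on $V+V'$. The Cauchy--Schwarz inequality for this form gives $\|P_{V_0}CP_{V_0'}\|\le4\delta$. Hence
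\[
16\delta^2\nu\ge\E\|P_{V_0}CP_{V_0'}\|_F^2=\tr(\Pi C\Pi C)=\|\Pi-\Pi^{1/2}B\Pi^{1/2}\|_F^2 .
\]
The matrix $\Pi^{1/2}B\Pi^{1/2}$ has rank at most $b$ and trace at least $\nu/4$, while $\|\Pi\|_F\le\nu/\sqrt N$. By the triangle inequality,
\[
4\delta\sqrt\nu\ge\frac\nu{4\sqrt b}-\frac\nu{\sqrt N}.
\]
Thus $b^{-1/2}\le2\max\{16\delta\nu^{-1/2},4N^{-1/2}\}$, which is the claim.
\end{proof}

\section{Examples}\label{sec:ex}

We give three examples that can be checked by hand.

First, take third-order tensors with $n\ll b\ll n^2$. The optimal squared rate is asymptotically $2/3$ of the Gaussian one at rank $(1,1,1)$, and $17/18$ of it at rank $(2,2,2)$. At rank $(3,3,3)$ the ratio lies between $76/81$ and $78/81$.

Next, the rank-one case of Theorem~\ref{thm:general}(i) does not extend to $b\le N/2$. Let $d=4$, let $n$ be even, and let $\Omega$ be a skew-symmetric orthogonal $n\times n$ matrix. Then $\Omega^{\otimes4}$ is a symmetric involution of trace zero, so $B=I+\Omega^{\otimes4}$ is positive semidefinite of rank $N/2$. At a rank-one target, any two tangent basis tensors have the same factor $u_k$ in some mode, and $u_k^\top\Omega u_k=0$. Hence $P_TBP_T=P_T$ at every such target, and $\ko=0$.

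Finally, independent sampling is needed in Theorem~\ref{thm:general}. Let $d=2$ and $b=n$, and let the $2n$ batches be the projections onto single rows and single columns. Each row batch preserves $T_0\oplus T_1=\R^n\otimes U_2$. By symmetry, its linearization $L_i$ also preserves $T_2$. One sweep through the rows annihilates $\R^n\otimes U_2$, and so maps $T$ into $T_2\subseteq U_1\otimes\R^n$. A sweep through the columns then annihilates $U_1\otimes\R^n$. In cyclic order, an epoch thus has zero derivative along $\Mr$, and the convergence is superlinear. With independent sampling, the same batches obey Theorem~\ref{thm:general}(i).

\section{Conclusion}\label{sec:conc}

We have bounded the local rate of StoTIHT over all real measurements, batches, sampling probabilities and constant stepsizes. For growing rank $r=o(n)$ and $b=o(n^d)$, Gaussian batches are asymptotically optimal. For fixed rank, $d\ge3$ and $n\ll b\ll n^2$, they can be improved by a constant factor, which we found exactly for rank one and for every even rank. The exact constant remains open for odd $r\ge3$, and at fixed rank when $b$ is of order $n$ or at least of order $n^2$.

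\end{document}
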